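# Infinitely Divisible Codes Remove Mixture States from Threshold-Linear Memories at Small Extensive Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hebbian networks of $N$ threshold-linear units with regulated mean activity. The stored rates follow an infinitely divisible law that has a finite fourth moment and is not of Poisson type, such as an exponential, gamma or lognormal law. Fix a gain above the linear instability and a tolerance $\delta>0$, and store $p\le\alpha_0N$ patterns, with $p\to\infty$ and $\alpha_0$ small. With high probability, every cue of norm at most $1/\delta$ whose largest overlap exceeds zero and all other overlaps by $\delta$ converges to the corresponding memory. Every other local minimum of the energy has all its overlaps below $\delta$. In a window of gain and feedback inhibition, the only local minima are the $p$ memories and the silent state. Non-binary coding alone is not enough: a ternary code has stable mixtures at high gain.

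## I. Introduction

Recurrent networks with Hebbian weights are a standard model of how cortex and hippocampus complete a memory from a partial cue. The weights superimpose $p$ activity patterns, and the dynamics is meant to carry each cue to the pattern that it most resembles.

Does it do so? Suppose that a glimpsed face looks like two acquaintances, and slightly more like the first. The network might return the first, return the second, or settle on a blend that was never stored. To exclude the last two outcomes one must control all the attractors and their basins.

With binary units, blends do occur. Amit, Gutfreund and Sompolinsky found stable odd mixtures in the Hopfield model [1,2]. Newman and Komlós and Paturi proved that its memories survive at small extensive load [3], and Gayrard constructed large families of asymmetric mixtures [4]. Graded units were found to reduce the number of local minima [5], and threshold-linear units to restrict spin glass effects [6,7].

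Roudi and Treves [8] examined symmetric mixtures of two and three patterns in threshold-linear networks, by mean field theory and simulation. Of the three coding schemes that they tried, only the binary one gave stable mixtures, and they attributed the difference to non-binary coding. This left open which property of a code matters, what happens to larger or asymmetric mixtures, and how wide the basins are. Other work characterizes the stable sets of a given threshold-linear weight matrix [9], or finds mixtures unstable in the mean field theory of vector spins [10]. Landscapes without spurious optima are also known for particular objectives in source separation [11]. We know of no earlier description of all local minima and of the basins of a Hebbian threshold-linear memory with $p$ proportional to $N$.

Here we show that infinite divisibility of the code provides one. For such codes, the mean field growth rate of an overlap is a nondecreasing function of that overlap, so a lead is never lost. We make this competition quantitative, uniformly in $p$, and transfer it to the finite network at small extensive load, without replicas. Statements about arbitrary load, which concern the mean field equations only, are in Sec. VI.

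The integration by parts behind the argument is known. It is the zero bias transform of Goldstein and Reinert, in the form it takes for infinitely divisible laws [12]. Its gamma case is a classical device for comparing weighted sums [13].

## II. Threshold-linear model

The rates $\eta_i^\mu\ge0$, for $i\le N$ and $\mu\le p$, are independent copies of a non-constant variable $\eta$, whose law is the *code*. Put $\xi=(\eta-E\eta)/\sqrt{\operatorname{Var}\eta}$ and $\xi_i=(\xi_i^1,\dots,\xi_i^p)$. The covariance rule is
$$J_{ij}=N^{-1}\xi_i\cdot\xi_j\quad(i\ne j),\qquad J_{ii}=0 .$$
On $\mathbb R^N$ we use $\langle V,W\rangle=N^{-1}\sum_iV_iW_i$, its norm $\|\cdot\|$, and the mean $\bar V=\langle 1,V\rangle$. On $\mathbb R^p$, $|\cdot|$ is the Euclidean norm and $e_\mu$ is the standard basis. The overlaps of $V$ are $m=MV$, where $m_\mu=\langle\xi^\mu,V\rangle$. Thus $(M^*m)_i=m\cdot\xi_i$, and
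$$J=M^*M-D,\qquad D=\operatorname{diag}(|\xi_i|^2/N).$$

The activity evolves on $\Delta=\{V\ge0:\bar V=1\}$ according to
$$\dot V=-V+\Phi(V),\qquad \Phi(V)=g[JV-\theta_V]_+ .\tag{1}$$
The gain $g$ is fixed, and corresponds to $gT_0$ in [8]. The threshold $\theta_V$ is chosen so that $\Phi(V)$ has mean 1. Equivalently, $\Phi(V)$ is the orthogonal projection of $gJV$ onto $\Delta$. The energy
$$Q(V)=\frac1{2g}\|V\|^2-\frac12\langle V,JV\rangle$$
then satisfies $\dot Q\le-\|\dot V\|^2/g$. Local minima of $Q$ on $\Delta$ are fixed points, and asymptotically stable fixed points are local minima. At a fixed point, $Q(V)=-\theta_V/2$. For $g<1$ and small load, $Q$ is convex and nothing is stored, so we take $g>1$.

Call a code *admissible* if it is infinitely divisible, has a finite fourth moment, and is not a shifted multiple of a Poisson law. Define $\tau,m_*,\theta_*$ by
$$gE\,\xi[\xi-\tau]_+=1,\qquad gm_*E[\xi-\tau]_+=1,\qquad\theta_*=m_*\tau .\tag{2}$$
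Define $\tau_0,m_0,\theta_0$ in the same way, with a standard Gaussian $Z$ in place of $\xi$. Section III shows that these numbers are well defined and that $\theta_0<\theta_*$.

**Theorem 1.** *Fix an admissible code, $g>1$ and $\delta>0$. There is $\alpha_0>0$ such that, if $p\to\infty$ and $p\le\alpha_0N$, the following hold simultaneously with probability tending to one.*

*(a) For each $\mu$ there is an exponentially stable fixed point $V^\mu$, a strict local minimum of $Q$, with*
$$\|V^\mu-gm_*[\xi^\mu-\tau]_+\|\le\delta,\qquad|Q(V^\mu)+\theta_*/2|\le\delta .$$

*(b) Every initial state $V\in\Delta$ with $\|V\|\le1/\delta$ and*
$$m_\mu\ge\delta+\max\big(0,\max_{\nu\ne\mu}m_\nu\big)$$
*converges to $V^\mu$.*

*(c) Every local minimum $V$ of $Q$ on $\Delta$ other than $V^1,\dots,V^p$ satisfies*
$$\max_\mu|m_\mu|\le\delta,\qquad|Q(V)+\theta_0/2|\le\delta .$$

The cue in (b) may be chosen with full knowledge of the patterns. Part (c) excludes mixtures of any number of patterns, with any weights and signs, once some overlap exceeds $\delta$ in size. The diffuse minima that it allows lie on a single energy level, above that of the memories.

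Feedback inhibition can remove these too. Replace the constraint on the mean by a threshold $\vartheta(\bar V)$, as in [6]:
$$\dot V=-V+g[JV-\vartheta(\bar V)]_+,\qquad\mathcal E(V)=Q(V)+\int_0^{\bar V}\vartheta(x)\,dx .$$
Then $\mathcal E$ is a Lyapunov function on $\{V\ge0\}$. Assume that $\vartheta$ is positive, continuous and convex on $[0,\infty)$, with $\vartheta(x)/x\to\infty$. Put $\kappa=\min_{x>0}\vartheta(x)/x$.

**Corollary 2.** *Fix an admissible code, $g>1$ and $\vartheta$ with $\theta_0<\kappa<\theta_*$. There is $\alpha_0>0$ such that, if $p\to\infty$ and $p\le\alpha_0N$, then with probability tending to one $\mathcal E$ has exactly $p+1$ local minima. They are $V=0$ and one positive multiple of each $V^\mu$.*

A suitable $\vartheta$ exists for every $g>g_c=1/E[\xi]_+^2$, and $g_c<2$. For $g\le2$ the condition $\theta_0<\kappa$ is automatic.

## III. Mean field solutions and their stability

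Let $\zeta=(\zeta_1,\dots,\zeta_p)$ have independent entries distributed as $\xi$, and let $S=m\cdot\zeta$. Define $\theta(m)$, $v_m$ and $F(m)$ by
$$v_m=g[S-\theta(m)]_+,\qquad Ev_m=1,\qquad F(m)=E\,\zeta v_m .$$
The mean field flow is $\dot m=-m+F(m)$. Throughout, constants may depend on the code and on $g$, but never on $p$ or $N$.

Three facts need only $E\xi^4<\infty$, which gives $E(u\cdot\zeta)^4\le C$ for unit vectors $u$.

- The variable $v_m$ is the $L^2$ projection of $gS$ onto $\{v\ge0:Ev=1\}$, and $v_0=1$. Hence $F$ is $g$-Lipschitz and $\|v_m\|_2\le1+g|m|$.
- By Cauchy–Schwarz, $P(v_m>0)\ge(1+g|m|)^{-2}$. This bounds away from zero the slope of $\theta\mapsto E[S-\theta]_+$ to the left of $\theta(m)$. Hence $\theta(m)$ is Lipschitz on bounded sets. Also $\theta(0)=-1/g$.
- Splitting according to whether $u\cdot\zeta>K$ gives $u\cdot F(m)\le K+C\|v_m\|_2/K$. Taking $K$ large, we get a constant $R_0$ with
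$$|F(m)|\le(R_0+|m|)/2 .\tag{3}$$

### A. Competition between overlaps

If $\eta\ge0$ is infinitely divisible with finite variance, then $\xi$ equals a constant $\ell$ plus the sum of the points of a Poisson process on $(0,\infty)$. The intensity $\Lambda$ of this process satisfies
$$\int x\,\Lambda(dx)=-\ell,\qquad\int x^2\Lambda(dx)=1 .$$
The support of $\xi$ contains $\ell$, and also $\ell$ plus any finite sum of points of $\operatorname{supp}\Lambda$ [14].

Let $X$ have law $x^2\Lambda(dx)$, let $U$ be uniform on $[0,1]$, and put $Y=UX$. We take $X$ and $U$ independent of each other and of everything else. Note that $Y$ is positive and has a density. For a field $S$ and a threshold $\theta$, define the nondecreasing function
$$\psi(s)=gP(S+sY>\theta).$$

**Lemma 3.** *Let the code be infinitely divisible with finite variance. Let $S=m\cdot\zeta+S'$, with $S'$ square integrable and independent of $\zeta$. Then*
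$$gE\,\zeta_\mu[S-\theta]_+=m_\mu\psi(m_\mu).\tag{4}$$
*If $m_1=m_2=s$, then also*
$$\tfrac12E(\zeta_1-\zeta_2)^2\mathbf 1(S>\theta)=P(S+sX>\theta).\tag{5}$$

*Proof.* Mecke's formula [14] gives, for measurable $f$ of at most linear growth,
$$E\,\xi f(\xi)=\int x\,E[f(\xi+x)-f(\xi)]\,\Lambda(dx).$$
For Lipschitz $f$ the right side is $Ef'(\xi+Y)$, which yields (4).

Now apply the formula to $(\zeta_1-\zeta_2)\mathbf 1(S>\theta)$, once in $\zeta_1$ and once in $\zeta_2$, and subtract. A jump $x$ in either variable moves $S$ to $S+sx$. The difference is therefore $2\int x^2P(S+sx>\theta)\,\Lambda(dx)$. ∎

By (4), the mean field flow is
$$\dot m_\mu=m_\mu\big(\psi(m_\mu)-1\big),\tag{6}$$
with the same $\psi$ for every $\mu$. We next show that $\psi$ increases by a definite amount. For the rest of this section the code is admissible.

**Lemma 4.** *For $c>0$ and $0\le r<1$ there is $\gamma>0$ with the following property. Let $S=s\xi+S'$, with $S'$ independent of $\xi$. Suppose that $|s|\ge c$ and that $|\theta|,E(S')^2\le1/c$.*

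*(i) If $s>0$ and $\psi(s)\le g-c$, then*
$$\psi(rs)\le\psi(s)-\gamma,\qquad gP(S+sX>\theta)\ge\psi(s)+\gamma .$$

*(ii) If $s<0$ and $\psi(s)\ge c$, then $\psi(0)\ge\psi(s)+\gamma$.*

*Proof.* We first show that $P(\xi<y<\xi+X)>0$ for every $y>\ell$. Since the code is not of Poisson type, $\operatorname{supp}\Lambda$ contains points $0<x_1<x_2$. Choose $k\ge0$ with $kx_2<y-\ell\le(k+1)x_2$. Put $z=\ell+kx_2$ if the second inequality is strict, and $z=\ell+kx_2+x_1$ otherwise. Then $z\in\operatorname{supp}\xi$ and $z<y<z+x_2$, which proves the claim.

Conditioning on $(\xi,X)$, we find that
$$h_r(y)=P(\xi+rY<y<\xi+Y)\quad\text{and}\quad h(y)=P(\xi+Y<y<\xi+X)$$
are positive for $y>\ell$. They are lower semicontinuous by Fatou's lemma, so they are bounded below on compact subsets of $(\ell,\infty)$.

Put $T=(\theta-S')/s$. In both cases $P(\xi+Y\le T)\ge c/g$, and $ET^2$ is bounded in terms of $c$. Choose $c'>0$ with $P(\xi+Y\le\ell+c')\le c/(2g)$. Then $P(T>\ell+c')\ge c/(2g)$. By Chebyshev's inequality, $T$ lies in a fixed compact subset of $(\ell,\infty)$ with probability at least $c/(4g)$.

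The three differences in the statement are at least $gEh_r(T)$, $gEh(T)$ and $gEh_0(T)$, respectively. ∎

### B. Pure states

The function $y\mapsto E\,\xi[\xi-y]_+=P(\xi+Y>y)$ is continuous and equals 1 for $y\le\ell$. It decreases strictly to 0 on $[\ell,\infty)$, because $E\,\xi\mathbf 1(\xi>y)>0$ for $y>\ell$. So (2) has a unique solution, and $\tau>\ell$. The Gaussian solution is determined by $gP(Z>\tau_0)=1$.

For $s>0$, the number $y=\theta(se_1)/s$ solves $gsE[\xi-y]_+=1$. It increases strictly with $s$ and equals $\tau$ at $s=m_*$. Hence
$$F_1(se_1)-s\ \text{ has the sign of }\ m_*-s .\tag{7}$$
In particular $F(m_*e_1)=m_*e_1$.

Call a fixed point $m$ of $F$ *strictly stable* if there is $\lambda_0<1$, independent of $p$, such that
$$g\min_cE(u\cdot\zeta-c)^2\mathbf 1(S\ge\theta(m))\le\lambda_0\qquad\text{for all unit }u.\tag{8}$$
The pure state $m_*e_1$ is strictly stable. To see this, let $c_*=E[\xi\mid\xi\ge\tau]>0$ and take $c=u_1c_*$. The resulting expression is a convex combination of the two numbers
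$$gE(\xi-c_*)^2\mathbf 1(\xi\ge\tau)=gE(\xi-c_*)[\xi-\tau]_+=1-c_*/m_*<1$$
and
$$gP(\xi\ge\tau)\le1-gh_0(\tau)<1 .$$

We now compare $\theta_*$ with $\theta_0$. Let $S_r=\sqrt r\,\xi+\sqrt{1-r}\,Z$ for $0<r<1$. By (4) and Gaussian integration by parts,
$$\frac d{dr}E[S_r-y]_+^2=P(S_r+\sqrt r\,Y>y)-P(S_r>y)>0 .$$
So $E[\xi-y]_+^2>E[Z-y]_+^2$ for all $y$. Put
$$G_\xi(s)=-s^2+\min_\theta\big\{2\theta+gE[s\xi-\theta]_+^2\big\},$$
and define $G_Z$ likewise. Since $G_\xi'(s)=2(F_1(se_1)-s)$, equation (7) shows that $G_\xi$ is largest on $(0,\infty)$ at $m_*$. Substituting (2) gives $G_\xi(m_*)=\theta_*$ and $G_Z(m_0)=\theta_0$. Therefore
$$\theta_0=G_Z(m_0)<G_\xi(m_0)\le\theta_* .$$

Moreover, $\theta_*>0$ exactly when $gE[\xi]_+^2>1$, and $E[\xi]_+^2>E[Z]_+^2=1/2$. Finally, $\theta_0\le0$ exactly when $g\le2$. This proves the remarks after Corollary 2.

### C. Basins of attraction

**Proposition 5.** *For $\delta,\rho>0$ and $R\ge\max(R_0,\delta)$ there is a time $t_0$, independent of $p$, with the following property. Every solution of (6) with $|m(0)|\le R$ and*
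$$m_1(0)\ge\delta+\max\big(0,m_2(0),\dots,m_p(0)\big)$$
*satisfies $|m(t_0)-m_*e_1|\le\rho$.*

*Proof.* By (3), $|m|\le R$ at all times. By (6), no overlap changes sign. The hyperplanes $m_1=m_\nu$ are invariant by symmetry, so $m_1$ remains the largest overlap. For $m_\nu\ne0$, therefore,
$$\frac d{dt}\log\frac{|m_\nu|}{m_1}=\psi(m_\nu)-\psi(m_1)\le0 .\tag{9}$$
Thus at all times $|m|\le(R/\delta)m_1$, and $m_\nu\le rm_1$ for $\nu\ge2$, where $r=1-\delta/R$.

If $m_1$ is small, then $|m|$ is small and $\theta(m)$ is near $-1/g$. Chebyshev's inequality then gives $\psi(m_1)\ge gP(S>\theta(m))>1$, so $m_1$ increases. Hence $m_1\ge c$ at all times, for some $c>0$ independent of $p$.

By (6), $\int_0^t(\psi(m_1)-1)\le\log(R/\delta)$. So the set of times in $[0,t]$ at which $\psi(m_1)\le(1+g)/2$ has measure at least
$$\frac{g-1}{g+1}\,t-\log(R/\delta).$$
At those times, Lemma 4(i) bounds the right side of (9) by $-\gamma$. Hence $m_\perp=m-m_1e_1$ decays exponentially, with constants independent of $p$.

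By (7), there is a time $t_1$ in which the flow on the axis brings all of $[c,R]$ within $\rho/2$ of $m_*$. Choose $t_2$ so that $|m_\perp(t_2)|\le\frac\rho2e^{-(1+g)t_1}$. The vector field is $(1+g)$-Lipschitz, so Gronwall's inequality gives the claim with $t_0=t_1+t_2$. ∎

The complement of the cone $\{m_1>\max(0,m_2,\dots,m_p)\}$ is invariant. So in mean field theory this cone is exactly the basin of the first memory.

## IV. Extensive load

Lemmas 6–8 hold for every code with a finite fourth moment. Write $\hat E f=N^{-1}\sum_if(\xi_i)$, and $Ef=Ef(\zeta)$. A *unit form* is a function $L(x)=u_0+u\cdot x$ with $u_0^2+|u|^2=1$.

### A. Comparison with the mean field

**Lemma 6.** *For every $\epsilon>0$ there is $\alpha_0>0$ such that, if $p\le\alpha_0N$, then with probability tending to one*
$$\max_iD_{ii}\le\epsilon,\qquad\big|(\hat E-E)\,LL'\mathbf 1_H\big|\le\epsilon\tag{H}$$
*for all unit forms $L,L'$ and all sets $H=\{x:m\cdot x>\theta\}$.*

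*Proof.* Adding patterns only strengthens (H), so we may assume $p/N\to\alpha=\alpha_0<1$. Each estimate below holds with probability tending to one.

Let $Z_p=p^{-1/2}\sum_\mu(\zeta_\mu^2-1)$. The variables $Z_p^2$ are uniformly integrable, by the central limit theorem and the constancy of $EZ_p^2$. Hence $P(|\zeta|^2>2p)=o(1/p)$, and a union bound gives $\max_iD_{ii}\le3\alpha$.

For i.i.d. centered entries with unit variance and finite fourth moment, the largest eigenvalue of $N^{-1}\sum_i\xi_i\xi_i^{\mathsf T}$ tends to $(1+\sqrt\alpha)^2$ [15]. Chebyshev's inequality gives $|N^{-1}\sum_i\xi_i|^2\le2\alpha$. Thus $\hat EL^2\le1+C\sqrt\alpha$ for all unit forms $L$.

The sets $\{L^2>y\}\cap H$ are Boolean combinations of three half-spaces, so they form a class of VC dimension at most $Cp$. For a class of VC dimension $d$, the largest deviation of empirical from true probabilities has mean at most $C\sqrt{d/N}$, and it concentrates by the bounded differences inequality [16]. Integrating over $0\le y\le K$, we obtain
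$$\big|(\hat E-E)\min(L^2,K)\mathbf 1_H\big|\le CK\sqrt\alpha .$$

Since $EL^4\le C$, we have $E[L^2-K]_+\le C/K$. Taking $H=\mathbb R^p$ above gives
$$\hat E[L^2-K]_+=\hat EL^2-\hat E\min(L^2,K)\le C\big(\sqrt\alpha+K\sqrt\alpha+1/K\big).$$
With $K=\alpha^{-1/4}$ we get $|(\hat E-E)L^2\mathbf 1_H|\le C\alpha^{1/4}$. Polarization completes the proof. ∎

From here on the argument is deterministic. We assume (H) with $\epsilon$ small, so in particular $\|M\|\le2$. The symbol $O(\epsilon)$ refers to the appropriate norm, and its constant may depend on the radius $R$ below.

**Lemma 7.** *After enlarging $R_0$, we have $\|\Phi(V)\|\le(R_0+\|V\|)/2$ on $\Delta$. If $R\ge R_0$, $V\in\Delta$, $\|V\|\le R$ and $m=MV$, then*
$$\theta_V=\theta(m)+O(\epsilon),\qquad\Phi(V)=g[M^*m-\theta(m)]_++O(\epsilon),\qquad M\Phi(V)=F(m)+O(\epsilon).$$

*Proof.* For unit $u$, split the units according to whether $u\cdot\xi_i>K$. By (H),
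$$u\cdot MV\le K+\|V\|\,(C/K^2+\epsilon)^{1/2}.$$
The projection onto $\Delta$ is 1-Lipschitz and sends $0$ to $1$. So $\|\Phi(V)\|\le1+2g|MV|+g\epsilon\|V\|$. Taking $K$ large proves the first claim.

Let $W_\theta=g[M^*m-\theta]_+$. Then $\|W_{\theta_V}-\Phi(V)\|\le g\epsilon R$. Both $W_{\theta_V}$ and, by (H), $W_{\theta(m)}$ have mean $1+O(\epsilon)$ and bounded norm. By Cauchy–Schwarz, each is positive on a fraction of the units that is bounded below. Comparing their means gives $\theta_V-\theta(m)=O(\epsilon)$, and hence the second estimate. The third follows because $MW_{\theta(m)}=F(m)+O(\epsilon)$ by (H). ∎

Thus all fixed points satisfy $\|V\|\le R_0$, and the balls $\|V\|\le R$ with $R\ge R_0$ are invariant under $\Phi$ and under (1).

### B. Retrieval

For a set $A$ of units, let $P_A$ be the orthogonal projection onto the vectors that are supported on $A$ and have mean zero. Then
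$$u\cdot MP_AM^*u=\min_c\,N^{-1}\sum_{i\in A}(u\cdot\xi_i-c)^2 .\tag{10}$$

**Lemma 8.** *Let $\hat m$ be a strictly stable fixed point of $F$ with finitely many non-zero coordinates, independent of $p$. For every sufficiently large $R$ there is $\rho>0$ such that the following holds for small $\epsilon$. The set*
$$\mathcal B=\{V\in\Delta:\|V\|\le R,\ |MV-\hat m|\le\rho\}$$
*contains exactly one fixed point. It lies within $O(\epsilon)$ of $g[M^*\hat m-\theta(\hat m)]_+$, attracts all of $\mathcal B$ exponentially fast, and is a strict local minimum of $Q$.*

*Proof.* Put $\hat S=\hat m\cdot\zeta$ and $\hat\theta=\theta(\hat m)$. Let $V\in\mathcal B$ and $m=MV$, and let $A$ be the support of $\Phi(V)$. Since $DV\ge0$, we have $A\subset\{i:m\cdot\xi_i>\theta_V\}$. For any $y>0$,
$$P(S>\theta_V,\ \hat S<\hat\theta)\le P(\hat\theta-y\le\hat S<\hat\theta)+C(\rho+\epsilon)^2/y^2 .$$
This can be made arbitrarily small by choosing first $y$, and then $\rho$ and $\epsilon$.

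In (10), insert the minimizer $c$ of (8), which is bounded uniformly in $u$. Apply (H), and bound the contribution of the event above by Cauchy–Schwarz and the fourth moment. We obtain $\lambda<1$ such that
$$\|gMP_AM^*\|\le\lambda\qquad\text{for all }V\in\mathcal B .$$

The set $\mathcal B$ is convex. Along a segment in it with direction $W$, the map $\Phi$ is piecewise affine, with derivative $gP_AJW$. Since $J=M^*M-D$,
$$|gMP_AJW|\le\lambda|MW|+2g\epsilon\|W\|,\qquad\|gP_AJW\|\le2g|MW|+g\epsilon\|W\|.\tag{11}$$
For small $\epsilon$ it follows that $\Phi$ is Lipschitz on $\mathcal B$, with constant $\lambda'=(1+\lambda)/2$, in the norm
$$\|W\|_*=|MW|+\frac{1-\lambda}{4g}\|W\| .$$

Let $\hat V$ be $g[M^*\hat m-\hat\theta]_+$ divided by its mean, which is $1+O(\epsilon)$. By (H) and Lemma 7, $M\hat V=\hat m+O(\epsilon)$ and $\Phi(\hat V)=\hat V+O(\epsilon)$. In particular $\hat V\in\mathcal B$. The first bound in (11) now gives
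$$|M\Phi(V)-\hat m|\le\lambda\rho+O(\epsilon)\le\rho\qquad\text{for }V\in\mathcal B .$$
So $\Phi$ maps $\mathcal B$ into itself. It has a unique fixed point there, within $O(\epsilon)$ of $\hat V$.

By convexity, $\mathcal B$ is invariant under (1). Gronwall's inequality shows that the $\|\cdot\|_*$ distance to the fixed point decays at rate $1-\lambda'$. The fixed point is interior to $\mathcal B$ relative to $\Delta$, and $Q$ decreases strictly along non-constant trajectories. So it is a strict local minimum. ∎

*Proof of Theorem 1(a,b).* Apply Lemma 8 to each $m_*e_\mu$, with $R\ge1/\delta$. This gives (a), since $Q=-\theta_V/2$ at fixed points and $\theta_{V^\mu}=\theta_*+O(\epsilon)$.

Along a trajectory as in (b), Lemma 7 gives $\dot m=-m+F(m)+O(\epsilon)$. Take $t_0$ from Proposition 5, with $2R$ and $\rho/2$ in place of $R$ and $\rho$. Since $t_0$ does not depend on $p$, Gronwall's inequality puts $V(t_0)$ in the set $\mathcal B$ of $m_*e_\mu$ once $\epsilon$ is small. The trajectory then converges to $V^\mu$. ∎

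### C. The remaining local minima

*Proof of Theorem 1(c).* By Lemma 6, it suffices to prove (c) under (H), for all small $\epsilon$ and large $p$. Suppose that this fails. Then there is a sequence of networks with $\epsilon\to0$ and $p\to\infty$, each having a local minimum $V\notin\{V^\mu\}$ that violates (c). We pass to subsequences freely.

Put $m=MV$ and $\theta=\theta_V$, and define $\psi$ from $S=m\cdot\zeta$ and this $\theta$. Both $|m|$ and $\theta$ are bounded. Lemma 7 and (4) give
$$gE[S-\theta]_+\to1,\qquad\sum_\mu m_\mu^2\big(\psi(m_\mu)-1\big)^2\to0 .\tag{12}$$

Since $V_i=g[m\cdot\xi_i-D_{ii}V_i-\theta]_+$, the support of $V$ is exactly $A=\{i:m\cdot\xi_i>\theta\}$. Also $|A|/N\ge R_0^{-2}$, so $P(S>\theta)$ is bounded below.

If $W=P_AW$, then $V\pm tW\in\Delta$ for small $t$. Minimality forces $g\langle W,JW\rangle\le\|W\|^2$, and hence $\|gMP_AM^*\|\le1+g\epsilon$. The minimizer $c$ in (10) is bounded, so (H) gives
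$$g\min_cE(u\cdot\zeta-c)^2\mathbf 1(S>\theta)\le1+o(1),\qquad\text{uniformly in unit }u.\tag{13}$$

*Step 1: no negative overlap survives.* The $\zeta_k$ are orthonormal, and the $\zeta_k^2-1$ are orthogonal with equal norms. By Bessel's inequality, there is a $k$ for which both $E\,\zeta_k\mathbf 1(S>\theta)$ and $E(\zeta_k^2-1)\mathbf 1(S>\theta)$ are $O(p^{-1/2})$. Taking $u=e_k$ in (13) gives
$$\psi(0)=gP(S>\theta)\le1+o(1).\tag{14}$$
If some $m_\mu\le-c$ along the sequence, with $c>0$ fixed, then $\psi(m_\mu)\to1$ by (12). Lemma 4(ii) then contradicts (14).

Now order the overlaps so that $m_1\ge m_2\ge\cdots$. We may assume that $m_1\to s$, $m_2\to s'$ and $\theta\to\theta_\infty$.

*Step 2: a strict leader is a memory.* Suppose that $s>0$ and $s'<s$. Then $\psi(m_1)\to1$, and eventually $m_\nu\le rm_1$ for all $\nu\ge2$, with $r\in[0,1)$ fixed. Lemma 4(i) gives $\psi(m_\nu)\le1-\gamma+o(1)$ for all these $\nu$. By (12), $|m-se_1|\to0$.

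Since $|F(m)-m|\to0$, we get $F(se_1)=se_1$, and so $s=m_*$ by (7). Thus $V$ eventually lies in the set $\mathcal B$ of $m_*e_1$. It must equal $V^1$, a contradiction.

*Step 3: a tie is unstable.* Suppose that $s=s'>0$. By tightness, $S-m_1\zeta_1-m_2\zeta_2$ converges in law to some square integrable $S'$, independent of $\zeta_1,\zeta_2$. Put $S_\infty=s(\zeta_1+\zeta_2)+S'$. Since $Y$ has a density, (12) gives
$$gP(S_\infty+sY>\theta_\infty)=1 .$$

Take $u=(e_1-e_2)/\sqrt2$ in (13). We may assume that the bounded minimizers converge to some $c$. The integrand is nonnegative and lower semicontinuous, so the portmanteau theorem gives
$$gE(u\cdot\zeta-c)^2\mathbf 1(S_\infty>\theta_\infty)\le1 .$$
The term linear in $c$ vanishes, by symmetry between $\zeta_1$ and $\zeta_2$. By (5) and Lemma 4(i), the left side is therefore at least
$$gP(S_\infty+sX>\theta_\infty)\ge1+\gamma .$$
This is a contradiction.

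*Step 4: the field is Gaussian.* We have shown that $\max_\mu|m_\mu|\to0$. Let $|m|\to\sigma$. By Lyapunov's central limit theorem, $S$ converges in law to $\sigma Z$, and its fourth moments are bounded. From (12) and (4),
$$gE[\sigma Z-\theta_\infty]_+=1,\qquad gE\,\sigma Z[\sigma Z-\theta_\infty]_+=\sigma^2 .$$
If $\sigma=0$, then $\theta_\infty=-1/g$ and $\psi(0)\to g>1$, contradicting (14). So $\sigma>0$, and these are the equations that define $\sigma=m_0$ and $\theta_\infty=\theta_0$. Hence $Q(V)\to-\theta_0/2$. So $V$ eventually satisfies (c), the final contradiction. ∎

*Proof of Corollary 2.* The origin is a strict local minimum, because $\vartheta(0)>0$. Any other state has the form $xV$ with $x>0$ and $V\in\Delta$, and
$$\mathcal E(xV)=x^2Q(V)+\int_0^x\vartheta .$$
It is a local minimum exactly when $V$ is a local minimum of $Q$ on $\Delta$ and $x$ is a local minimum along the ray. The derivative along the ray is $\vartheta(x)-\theta_Vx$.

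Apply Theorem 1 with $\delta$ small, and in particular $2\delta<\min(\theta_*-\kappa,\kappa-\theta_0)$. If $V\notin\{V^\mu\}$, then $\theta_V<\kappa$, so the derivative is always positive. If $V=V^\mu$, then $\theta_V>\kappa$. The derivative is then convex in $x$, with signs $+,-,+$, so the ray carries exactly one local minimum with $x>0$. ∎

## V. Different coding schemes

The exponential code of [8] has density $4ae^{-2\eta}$ on $(0,\infty)$ and an atom of mass $1-2a$ at zero, where $0<a\le1/2$. Its Laplace transform is $(2+(1-2a)s)/(2+s)$. By Frullani's integral, it is infinitely divisible with Lévy density
$$\frac{e^{-2x}-e^{-2x/(1-2a)}}{x}\ge0,$$
where the second term is absent for $a=1/2$. So it is admissible at every sparseness, and $g_c=(1-a)e^{2a}$.

Gamma, geometric and negative binomial codes are admissible as well. So is the lognormal code [17], which is widely used to describe measured firing rates [18].

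Codes with finitely many levels are never infinitely divisible, and for them the conclusion can fail.

**Proposition 9.** *Let $\xi$ take finitely many values. Let the largest be $b$, with probability $q$, and let the next be $b-d$. Fix $n\ge2$ and $\delta>0$, and suppose that*
$$\frac1{bd}<gq^n<1 .$$
*There is $\alpha_0>0$ such that, for $n\le p\le\alpha_0N$, the following holds with probability tending to one. For every set of $n$ patterns, (1) has an exponentially stable fixed point whose overlap with each of them is within $\delta$ of $b$.*

*Proof.* Let $\hat m=b(e_1+\dots+e_n)$ and $\hat\theta=nb^2-1/(gq^n)$. The field $\hat m\cdot\zeta$ equals $nb^2$ on the event $\Omega=\{\zeta_1=\dots=\zeta_n=b\}$. Elsewhere it is at most $nb^2-bd<\hat\theta$. Hence $\theta(\hat m)=\hat\theta$, $v_{\hat m}=q^{-n}\mathbf 1_\Omega$ and $F(\hat m)=\hat m$.

Taking $c=b(u_1+\dots+u_n)$ proves (8) with $\lambda_0=gq^n$. Now apply Lemmas 6 and 8. ∎

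The ternary code of [8] takes the values $0,\frac12,\frac32$ with probabilities $1-\frac{4a}3,\ a,\ \frac a3$. Here $q=a/3$ and
$$bd=\frac{3/2-a}{a(1-a)}>1 .$$
So for every $a$ and every $n\ge2$ there is an interval of gains with stable $n$-mixtures. For $a=1/2$ and $n=2$ it is $9<g<36$. No stable ternary mixtures were found in [8]. The stability test used there includes an eigenvalue computed at fixed threshold, whereas in (1) the threshold responds to the activity.

## VI. Diluted case and arbitrary load

Theorem 1 requires a small load. The mean field equations exclude mixtures without this restriction, because Lemma 3 tolerates independent noise. In this section the code is infinitely divisible with finite variance, and may be Poisson.

First consider the replica symmetric equations of [8], with no external cue and any load $\alpha>0$. The field is $S=m\cdot\zeta+\sigma Z$ with $\sigma>0$, and the gain is renormalized to some $g'>0$. By (4), each non-zero overlap solves $g'P(S+m_\mu Y>\theta)=1$. The noise makes $s\mapsto P(S+sY>\theta)$ strictly increasing, so all non-zero overlaps are equal. Suppose that $n\ge2$ of them equal $s>0$. By (5), the eigenvalue that governs their relative size is
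$$\lambda_2=1-\frac{g'}2E(\zeta_1-\zeta_2)^2\mathbf 1(S>\theta)=-g'P(S+sY\le\theta<S+sX)<0 .$$
This holds for every $n\ge2$, and every load, gain and sparseness.

An extremely diluted network with parallel updating is described by the recursion [19]
$$m(t)=E\,\zeta v_t,\qquad v_{t+1}=g_t\big[m(t)\cdot\zeta+\sqrt\alpha\,\|v_t\|_2\,Z-\theta_t\big]_+ ,$$
which we take as the definition of that model. The cue $v_0\ge0$ is square integrable and has finitely many non-zero overlaps.

**Theorem 10.** *Let the code be infinitely divisible with finite variance, and let $\alpha>0$, $g_t>0$ and $\theta_t$ be arbitrary. Suppose that $m_1(0)>0$ and that $m_1(0)>m_\nu(0)$ for all $\nu\ge2$. Then $m_\nu(t)/\|v_t\|_2\to0$ for every $\nu\ge2$.*

*Proof.* Put $w(t)=m(t)/\|v_t\|_2$, so that $|w(t)|\le1$ by Bessel's inequality. Put also $S_t=w(t)\cdot\zeta+\sqrt\alpha Z$ and $y_t=\theta_t/\|v_t\|_2$. By (4),
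$$w_\mu(t+1)=w_\mu(t)\,\frac{P(S_t+w_\mu(t)Y>y_t)}{\|[S_t-y_t]_+\|_2}.\tag{15}$$
By induction, signs are preserved, $|w_\nu|/w_1$ is nonincreasing, and $w_\nu\le rw_1$ for $\nu\ge2$, with $r\in[0,1)$ fixed. If $w_1\to0$, we are done.

Otherwise $w_1(t+1)\ge c>0$ for infinitely many $t$. At these times, Cauchy–Schwarz gives $c^2\le E\,\zeta_1^2\mathbf 1(S_t>y_t)$, so $y_t$ is bounded above. Equation (15) and Jensen's inequality give
$$w_1(t)\ge c\,E[\sqrt\alpha Z-y_t]_+ .$$
So $y_t$ is also bounded below, and $w_1(t)$ is bounded away from zero.

On the resulting compact set of pairs $(w,y)$, the difference
$$P(S_t+w_1Y>y)-P(S_t+rw_1Y>y)$$
is continuous and positive, and hence at least some $\gamma>0$. By (15), $|w_\nu|/w_1$ is multiplied by at most $1-\gamma$ infinitely often. ∎

Thus at any load the diluted network loses all correlation with every pattern except, possibly, the best match to the cue.

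## VII. Conclusion

Whether mixtures are stable depends on the distribution of the stored rates in a way that the distinction between binary and graded codes does not capture. For admissible codes at small extensive load, a Hebbian threshold-linear network has no mixture attractors, and it decodes every bounded cue with a fixed margin to the best-matching pattern. With suitable gain and inhibition it has no spurious local minima at all. A three-level code, by contrast, stores mixtures at high gain.

Several questions remain. The load $\alpha_0$ in Theorem 1 is not explicit, and depends on $\delta$, the gain and the code. At larger loads our results concern only the mean field equations. We have not treated the Poisson code in Theorem 1, since lattice effects make Lemma 4 fail for it. Finally, we have shown that admissibility is sufficient, not that it is necessary.
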